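# Minimax optimality and sharp sensor complexity of attention samplers for invariant measures of stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lagrangian attention sampler of Guo, Li and Zhang, which turns random probes of the coefficients of an SDE into a flow that approximates its invariant measure. Their expressivity theorem is qualitative and assumes that the network is universal. We remove this assumption and prove that, on every compact coefficient family, the best error of the network equals the minimax error over all measurable uses of the same probes. We then determine the order of this error for Hölder families on $\mathbb R^d$, including the logarithmic factors. For coefficients of smoothness $s\ge1$ and $n$ probes, it is $n^{-(s+1)/d}$ when $d\ge3$. For constant noise and $d\ge5$, it is $n^{-(s+2)/d}$. The lower bounds hold for all adaptive randomized algorithms. The upper bounds rest on a Lipschitz estimate for the invariant measure with respect to negative Sobolev norms of the coefficients.

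**Keywords.** operator learning, invariant measures, amortized sampling, minimax rates, Wasserstein distance

## 1 Introduction

Many computations in physics and statistics require the equilibrium law of a diffusion
$$dX=b(X)\,dt+\sigma(X)\,dW,\qquad X\in\mathbb R^d,\tag{1.1}$$
for a whole family of coefficients $a=(b,\sigma)$. An amortized sampler inspects a new pair $a$ at finitely many points and then generates as many approximate samples of its invariant measure $\mu_a$ as are wanted. Two questions arise: how many observations are needed, and whether a given neural architecture can make full use of them.

Guo, Li and Zhang [10] proposed such a sampler, built from random trajectory probes, a Perceiver encoder and a flow decoder. Their main result [10, Theorem 5.1] gives arbitrarily small Wasserstein error on compact families, provided the neural operator has a universal approximation property. For their architecture, this property is reduced to a hypothesis (EU), which is left unproved [10, Proposition 5.5 and Theorem 5.2]. Their resolution invariance theorem concerns convergence to the limit of the network, which need not be $\mu_a$. They also ask for a topology on the coefficients that would exploit Monte Carlo averaging and lower the sensor count [10, Remark 5.2].

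Several lines of work bear on these questions. Universality of pooled and attention networks is studied in [26, 8, 23, 25]. The closest of these is Wang et al. [25], who approximate continuous maps between laws by pooling finitely many statistics and predicting weights on common atoms. We use the same intermediate representation. Neural approximation of Bayes and minimax procedures appears in [22, 19], and transfer between sample sizes in [27].

Stability estimates for invariant measures, such as [5, 7, 3], measure the change of coefficients in Lebesgue or uniform norms. The use of the Poisson equation for this purpose appears in [5], and negative Sobolev estimates for elliptic solution maps on bounded domains appear in [20]. Holzmüller and Bach [13] find minimax sampling rates for Gibbs laws on a cube from values of the potential. There the density is explicit up to normalization, which is not the case for (1.1). Our coefficient estimator follows the control variate method of randomized approximation, as used for negative norms by Heinrich [12] and for independent sample points by Krieg, Novak and Sonnleitner [14].

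Our contributions are the following.

- **Unconditional expressivity.** The conclusion of [10, Theorem 5.1] holds for the actual architecture, with all its normalization layers, on every compact family. One set of weights, chosen before the probes are drawn, works for every large sensor count (Theorem 4.1(a)).
- **Exact minimax optimality.** For every compact family and every $n$, the infimum of the network error equals the minimax error for $n$ probes. This remains true if the same weights must serve all counts $m\ge n$ (Theorem 4.1(b)).
- **A topology suited to Monte Carlo sensing.** Under regularity bounds, $a\mapsto\mu_a$ is Lipschitz into $W_2$ for a weighted $H^{-2}$ norm on $b$ and a weighted $H^{-1}$ norm on $\sigma\sigma^\top$. Neither reversibility nor contractivity is assumed (Theorem 5.1).
- **Sharp sensor complexity.** For $b\in C^\beta$ and $\sigma\in C^\alpha$, the optimal error has order $\varepsilon_n(\beta,2)+\varepsilon_n(\alpha,1)$, where
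$$\varepsilon_n(s,j)=n^{-s/d}\times\begin{cases}n^{-1/2},&d<2j,\\ (n^{-1}\log n)^{1/2},&d=2j,\\ n^{-j/d},&d>2j.\end{cases}\tag{1.2}$$
This covers all integers $\alpha,\beta\ge1$ and all real $\alpha=\beta\ge1$ (Theorem 5.2).

Section 2 fixes the setting, and Section 3 describes the network and the maps it can realize. Section 4 treats expressivity and Section 5 the sensor complexity. All proofs are in Appendix A.

## 2 Problem Setting

Write $A=\sigma\sigma^\top$, $\mathcal L_a=b\cdot\nabla+\frac12A:D^2$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Fix $\nu,\lambda,M>0$ and $p_0>2$. As in [10], let $\mathcal A$ consist of the continuous pairs $b:\mathbb R^d\to\mathbb R^d$, $\sigma:\mathbb R^d\to\mathbb R^{d\times d_W}$ with
$$A(x)\succeq\nu I,\qquad b(x)\cdot x+\tfrac12(p_0-1)\operatorname{Tr}A(x)\le-\lambda|x|^2+M.\tag{2.1}$$
We use the topology of locally uniform convergence. By [10, Proposition 5.2 and Lemma 5.1], $\mathcal A$ is closed, each $a\in\mathcal A$ has a unique invariant law $\mu_a\in\mathcal P_2(\mathbb R^d)$, and $a\mapsto\mu_a$ is continuous for the quadratic Wasserstein distance $W_2$.

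A *probe* starts at a point $x_0$ drawn from a fixed density $p>0$ and makes $L\ge0$ steps. It records
$$Y=(y_0,\dots,y_L)\in\mathcal Y=(\mathbb R^{c_0})^{L+1},\qquad y_i=(x_i,b(x_i),\sigma(x_i)).$$
Each $x_{i+1}$ is a fixed continuous function of $y_i$ and of a noise variable that does not depend on $a$. Random walks and Euler schemes for (1.1) are examples. The law $\Lambda_a$ of $Y$ has the property

**(P)** $\Lambda_a$ has no atoms and depends weakly continuously on $a$.

For independent probes $Y_1,\dots,Y_m$, put $\hat\Lambda_m=m^{-1}\sum_i\delta_{Y_i}$.

A *rule* is a Borel map $S:\mathcal Y^n\to\mathcal P_2(\mathbb R^d)$. The minimax error of a family $K\subset\mathcal A$ is
$$R_n(K)=\inf_S\sup_{a\in K}\big(\mathbb E\,W_2^2(S(Y_1,\dots,Y_n),\mu_a)\big)^{1/2}.\tag{2.2}$$
The distance is inside the expectation because the probes are collected once and reused for all generated samples. We will often use that $W_2^2(\cdot,\mu)$ is convex under mixtures.

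## 3 The Lagrangian attention sampler

### 3.1 Architecture

We use the network of [10, Section 4], with widths that may be chosen freely. On $\mathbb R^D$ let
$$\mathsf N(u)=\frac{u-\bar u\mathbf 1}{(D^{-1}|u-\bar u\mathbf 1|^2+\varepsilon_{\rm LN})^{1/2}},$$
where $\bar u$ is the mean of the coordinates and $\varepsilon_{\rm LN}>0$ is fixed. The layer $\mathrm{LN}$ is $\mathsf N$ followed by a learned coordinatewise gain and bias.

*Embedding.* Each probe passes through blocks $\mathrm{GELU}\circ\mathrm{LN}\circ\mathrm{Conv}$, with kernel size three and zero padding along the step axis. The output is averaged over the steps and mapped linearly to a row of $E\in\mathbb R^{m\times d_z}$.

*Encoder.* Starting from learned tokens $Z$, a block computes
$$Z'=\mathrm{LN}(Z+\mathrm{CA}(Z,E)),\quad Z''=\mathrm{LN}(Z'+\mathrm{SA}(Z')),\quad Z^+=\mathrm{LN}(Z''+\mathrm{MLP}(Z'')).$$
Here CA and SA are softmax cross attention and self attention with learned query, key, value and output matrices. A linear readout gives the context $z\in\mathbb R^{d_z}$.

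*Decoder.* Let $\tau(t)$ be the sinusoidal time embedding. We take its lowest frequency in $(0,1)$, so that $\tau$ is injective on $[0,1]$. Let $c\in\mathbb R^{d_z}$ be affine in $(z,\tau)$, and let $h\in\mathbb R^D$ be affine in $(x,\tau)$. A decoder with one block computes
$$h'=\mathrm{Mish}(\mathrm{AdaLN}(h;c)),\quad h''=\mathrm{Mish}(\mathrm{AdaLN}(W_1h';c)),\quad v_\theta=W_v\mathrm{LN}(h+\mathrm{gate}(c)\odot W_2h'').$$
AdaLN is normalization followed by a scale and a shift. The scale minus one, the shift and the gate are linear in $c$.

The velocity $v_\theta$ is smooth and bounded. The output $\hat\mu_\theta(Y_1,\dots,Y_m)$ is the law at time one of $\dot X=v_\theta(X,t)$ with $X_0\sim\gamma=\mathcal N(0,I)$. When the probes come from $a$, we denote it by $\hat\mu_{a,m,\theta}$.

### 3.2 Realization of pooled rules

For a vector $y$, set
$$\zeta(y)=(|y|^2+1+\varepsilon_{\rm LN})^{1/2},\qquad \kappa(y)=(y,1)/\zeta(y).$$
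The map $\kappa$ is a homeomorphism onto its image. The closure $\Sigma$ of the image is compact and does not contain $0$. The points added by the closure are limits as $|y|\to\infty$.

A *feature* is a function $g(Y)=G(\kappa(y_0),\dots,\kappa(y_L))$ with $G:\Sigma^{L+1}\to\mathbb R^q$ continuous. Extension by zero shows that every compactly supported continuous function of $Y$, or of $y_0$ alone, is a feature.

**Definition 3.1.** A *pooled rule* is a map on probability measures $\Lambda$ on $\mathcal Y$ of the form
$$T(\Lambda)=\sum_{l=1}^J\pi_l(\Lambda(g))\,\delta_{\xi_l}.$$
Here $g$ is a feature, $\Lambda(g)=\int g\,d\Lambda$, $\xi_l\in\mathbb R^d$, and $\pi$ is a continuous map from $\mathbb R^q$ to the probability simplex.

Concatenating features shows that a finite mixture of pooled rules is a pooled rule.

**Proposition 3.1 (Realization).** For every pooled rule $T$ and every $\eta>0$, there is $\theta$ such that
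$$W_2\big(\hat\mu_\theta(Y_1,\dots,Y_m),T(\hat\Lambda_m)\big)\le\eta\qquad\text{for all }m\ge1\text{ and all }Y_1,\dots,Y_m\in\mathcal Y.$$
It suffices to use $L+2$ convolutional blocks, one encoder block with one token and one head, and one decoder block.

The idea is that a normalization layer computes the compactification $\kappa$. The approximation is therefore uniform over unbounded probes and over the whole state space, and no growth condition on the learned velocity is needed.

## 4 Expressivity of the Lagrangian attention sampler

Proposition 3.1 reduces expressivity to a question about pooled rules. A covering argument gives universality. To obtain optimality, we pass from worst-case risk to Bayes risk by a minimax theorem, treating the sensor count as part of the unknown parameter.

**Theorem 4.1 (Unconditional expressivity and minimax optimality).** Let $K\subset\mathcal A$ be compact.

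(a) For every $\eta>0$ there are $\theta$ and $C,c>0$ with the following property. For each $m\ge1$, outside an event of probability at most $Ce^{-cm}$ that depends only on the initial points of the probes,
$$\sup_{a\in K}W_2(\hat\mu_{a,m,\theta},\mu_a)\le\eta.$$

(b) For every $n\ge1$,
$$\inf_\theta\ \sup_{m\ge n}\ \sup_{a\in K}\big(\mathbb E\,W_2^2(\hat\mu_{a,m,\theta},\mu_a)\big)^{1/2}=R_n(K).$$
This part holds for any probe laws satisfying (P).

Part (a) gives the conclusions of [10, Theorems 5.1 and 5.2] without (EU). Part (b) is a form of resolution invariance in which the error is measured against the true invariant law. It also shows that the sensor complexity of the network is that of the underlying recovery problem.

## 5 Sensor complexity

### 5.1 Stability in negative Sobolev norms

Fix $B_1>0$, $k\ge1$ and $j\in\{1,2\}$. Call $a\in\mathcal A$ *$j$-regular* if $b$ is locally Lipschitz and
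$$|b(x)|+|\nabla b(x)|\le B_1\langle x\rangle^k,\qquad A\preceq B_1I,\qquad\|A\|_{W^{j,\infty}}\le B_1.\tag{5.1}$$
Put $\vartheta=\lambda/(2B_1)$ and $w(x)=e^{-\vartheta|x|^2/8}$. Constants in this subsection depend only on $d$ and on the parameters in (2.1) and (5.1).

**Lemma 5.1 (Weighted Poisson estimate).** Let $a$ be $j$-regular. Then $\mu_a$ has a density $\rho$ with $\rho\le C$ on $\mathbb R^d$, $\rho\ge c$ on $[0,1]^d$, and $\int e^{\vartheta|x|^2}\rho\,dx\le C$. For each $\varphi\in C_c^\infty$, the equation $-\mathcal L_au=\varphi-\mu_a(\varphi)$ has a solution $u\in C^2$ with
$$\|w^{-1}\rho\nabla u\|_{H^j(\mathbb R^d)}+\|w^{-1}\rho D^2u\|_{H^1(\mathbb R^d)}\le C\|\nabla\varphi\|_{L^2(\mu_a)}.\tag{5.2}$$
For fixed $\varphi$, the functions $u,\nabla u,D^2u$ have polynomial bounds that are uniform in $a$.

Applying the lemma along the segment between two coefficient pairs gives the topology asked for in [10].

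**Theorem 5.1 (Lipschitz stability).** If $a$ and $a'$ are $j$-regular, then
$$W_2(\mu_a,\mu_{a'})\le C\big(\|w(b-b')\|_{H^{-j}}+\|w(A-A')\|_{H^{-1}}\big).$$

### 5.2 Sharp rates on Hölder families

For $s\ge1$, the space $C^s$ consists of the functions with bounded derivatives up to order $\lceil s\rceil-1$ whose highest derivatives are Hölder with exponent $s-\lceil s\rceil+1$. Thus $C^1$ means bounded and Lipschitz. For $\alpha,\beta\ge1$, define
$$K_{\alpha,\beta}=\big\{a\in\mathcal A:\ \|\sigma\|_{C^\alpha(\mathbb R^d)}\le B_0,\ \ \|b\|_{C^\beta(B(x,1))}\le B_0\langle x\rangle^k\text{ for all }x\big\}.$$
Let $K_\beta^*$ be the subfamily with the constant diffusion coefficient $\sigma_*=\sqrt2\,[I\ \ 0]$. Both families are compact by the Arzelà–Ascoli theorem.

To exclude degenerate families, we assume that the pair $(-x,\sigma_*)$ satisfies all the defining inequalities strictly. This holds if $\nu<2$, $\lambda<1$, $M>(p_0-1)d$ and $B_0$ is large.

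The upper bounds require probes that are spread widely enough:
$$p(x)\ge c\,e^{-\vartheta_0|x|^2}.\tag{5.3}$$
Here $\vartheta_0>0$ is a sufficiently small constant that does not depend on $n$. A wide Gaussian or any Student density qualifies.

**Proposition 5.1 (Recovery in negative norms).** Let $s\ge1$ and $j\in\{1,2\}$, and let $w$ be any centered isotropic Gaussian weight. Let $\mathcal F$ be the set of $f$ with $\|f\|_{C^s(B(x,1))}\le B\langle x\rangle^k$ for all $x$. Under (5.3), for $n\ge2$ there is a Borel estimator $\hat F$, based on the values of $f$ at $n$ independent points with density $p$, such that
$$\sup_{f\in\mathcal F}\mathbb E\|\hat F-wf\|_{H^{-j}}^2\le C\varepsilon_n(s,j)^2.$$

**Proposition 5.2 (Lower bound).** Let $\hat\mu$ be the output of any measurable randomized algorithm that evaluates $(b,\sigma)$ at no more than $n\ge2$ adaptively chosen points. Then
$$\sup_{a\in K_{\alpha,\beta}}\mathbb E\,W_2(\hat\mu,\mu_a)\ge c\,\varepsilon_n(\alpha,1),\qquad\sup_{a\in K^*_\beta}\mathbb E\,W_2(\hat\mu,\mu_a)\ge c\,\varepsilon_n(\beta,2).$$

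Together with Theorems 4.1 and 5.1, these give the quantitative form of expressivity.

**Theorem 5.2 (Sharp sensor complexity).** Let $\alpha,\beta\ge1$, assume (5.3), and consider either case:

1. $K=K_{\alpha,\beta}$ with $\alpha\ge2$ or $\alpha\le\beta$, and $\varepsilon_n=\varepsilon_n(\beta,2)+\varepsilon_n(\alpha,1)$;
2. $K=K_\beta^*$, and $\varepsilon_n=\varepsilon_n(\beta,2)$.

For every $n\ge2$ there are weights $\theta_n$ such that
$$\sup_{m\ge n}\ \sup_{a\in K}\big(\mathbb E\,W_2^2(\hat\mu_{a,m,\theta_n},\mu_a)\big)^{1/2}\le C\varepsilon_n.$$
Conversely, every adaptive randomized algorithm that uses at most $n(L+1)$ coefficient evaluations has $\sup_{a\in K}\mathbb E\,W_2(\hat\mu,\mu_a)\ge c\,\varepsilon_n$. The constants $C,c>0$ do not depend on $n$.

For $\alpha=\beta=s$ and $d\ge3$, accuracy $\eta$ therefore takes $\Theta(\eta^{-d/(s+1)})$ probes. With constant noise it takes $\Theta(\eta^{-2d/(2s+d)})$ probes when $d\le3$, and $\Theta(\eta^{-d/(s+2)})$ when $d\ge5$.

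**Remark 5.1.** On these families, this answers the question in [10, Remark 5.2]. Monte Carlo averaging gains the full factor $n^{-1/2}$ below the critical dimension, and one or two derivatives above it. No choice of topology, sensors or architecture gains more. The critical dimensions $2$ and $4$ are the same as for optimal matching [1] and for occupation measures of diffusions [24].

### 5.3 Interacting particles

Structure in the drift can remove the state dimension from the exponent. Consider $N\ge2$ particles in $\mathbb R^{d_0}$ with $\sigma=\sigma_*$ and
$$b_i(x_1,\dots,x_N)=-x_i+\sum_{l\ne i}F(x_i-x_l),\qquad\|F\|_{C^\beta(\mathbb R^{d_0})}\le B,\quad\beta\ge1.$$
A *pair probe*, as in [10, Section 7.3], is a probe in $\mathbb R^{d_0}$ that records displacements $y$ and forces $F(y)$.

**Corollary 5.1.** Suppose the initial density of the pair probes satisfies (5.3) on $\mathbb R^{d_0}$. Then the upper bound of Theorem 5.2 holds for this family, with $\varepsilon_n(\beta,2)$ computed in dimension $d_0$. For $d_0\le3$, the error is at most $C_N\,n^{-1/2-\beta/d_0}$ for every $N$.

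## 6 Conclusion

The Lagrangian attention sampler is universal without further hypotheses, and its best error equals that of unrestricted procedures with the same probes. On the Hölder families of Theorem 5.2, independent probes are as good, up to constants, as adaptive evaluations.

These are results on expressivity and sensor counts. We do not bound the widths or analyze training, and the constants depend on the dimension. Theorem 4.1 also applies to coefficients rougher than Lipschitz and to the range $1\le\beta<\alpha<2$, but we have not determined the order of $R_n(K)$ there.

## Appendix A. Proofs of Main Results

### A.1 Realization by the network

We use the theorem of Leshno et al. [16]: if $\phi$ is continuous and not a polynomial, then the maps $u\mapsto W\phi(Vu+v)$ are dense in the continuous functions on any compact set. It applies to GELU and Mish.

For vectors $x,u$, either of which may be empty, and for $D$ large enough, put
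$$\iota_\varepsilon(x,u)=\sqrt{D/2}\,(x,1,\varepsilon u,-x,-1,-\varepsilon u,0,\dots,0)\in\mathbb R^D.$$
This vector has mean zero, so
$$\mathsf N(\iota_\varepsilon(x,u))=\frac{\iota_\varepsilon(x,u)}{(\zeta(x)^2+\varepsilon^2|u|^2)^{1/2}}.\tag{A.1}$$
A gain of $(\varepsilon\sqrt{D/2})^{-1}$ on the coordinates that carry $\varepsilon u$ therefore returns $u/\zeta(x)+O(\varepsilon^2)$. The error is uniform as long as $u/\zeta(x)$ is bounded.

If $x$ is empty, $\zeta(x)$ is a constant. Hence the maps $u\mapsto W\,\mathrm{GELU}(\mathrm{LN}(Vu+v))$ are also dense on compact sets. In other words, a convolutional block followed by a linear readout approximates any continuous function of a bounded window of three steps. A linear readout preserves zero padding, so it can be absorbed into the next convolution.

**Proof of Proposition 3.1.**

*Step 1: the embedding.* Let the first convolution produce $\iota_\varepsilon(y_i,\emptyset)$ at step $i$. By (A.1) and the identity $\mathrm{GELU}(t)-\mathrm{GELU}(-t)=t$, a linear readout of the first block equals $\kappa_i:=\kappa(y_i)$ exactly. Put $\kappa_i=0$ for $i>L$.

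Define $s_i^{(l)}=(\kappa_i,\dots,\kappa_{i+l})$. Since $s_i^{(l+1)}=(\kappa_i,s_{i+1}^{(l)})$, each of the next $L$ blocks can approximate one step of this recursion. We have $s_0^{(L)}\in\Sigma^{L+1}$, whereas the last entry of $s_i^{(L)}$ vanishes for $i\ge1$. As $0\notin\Sigma$, Tietze's theorem gives a continuous function that equals $(L+1)G$ on $\Sigma^{L+1}$ and vanishes whenever the last entry is zero. Let the final block approximate this function.

All the intermediate ranges are bounded independently of $Y$, so the approximations can be composed by uniform continuity. After averaging over the steps, a linear readout gives a function $\tilde g$ with $\sup_{\mathcal Y}|\tilde g-g|$ as small as we wish.

*Step 2: the encoder.* Set the query matrix of CA to zero and its value and output matrices to the identity. Then CA averages the rows of $E$. Take the token $Z=\iota_\varepsilon(\emptyset,0)$ and the rows $E_i=\iota_\varepsilon(\emptyset,\tilde g(Y_i))-Z$, which are linear in $\tilde g(Y_i)$. Then
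$$Z+\mathrm{CA}(Z,E)=\iota_\varepsilon(\emptyset,\hat\Lambda_m(\tilde g)).$$
Set SA and MLP to zero, and use unit gains and zero biases. The three normalizations multiply this vector by a scalar that tends uniformly to a positive constant as $\varepsilon\to0$. A linear readout thus gives $z$ arbitrarily close to $\hat\Lambda_m(g)$, uniformly in $m$ and in the probes.

In particular, $z$ lies in a fixed closed ball $\mathcal Z\subset\mathbb R^q$ that depends only on $g$. We pad $z$ with zeros and take $d_z$ large enough for $c$ to hold $(z,\tau(t),1)$.

*Step 3: the decoder.* Let $V(z,x,t)$ be continuous and compactly supported on $\mathcal Z\times\mathbb R^d\times[0,1]$. We show that $v_\theta$ approximates $V$ uniformly on this whole set.

The product $\zeta(x)V$ is a continuous function of $(\kappa(x),z,\tau(t))$, and it extends by zero to the compact closure of the range of these variables. It is therefore uniformly close to some
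$$V_1=W\,\mathrm{Mish}(U\kappa(x)+U'c).$$
Include one hidden unit that is a nonzero constant, so that $W_1$ can implement affine maps.

Take $h=\iota_\varepsilon(x,U(x,1))$, which is affine in $x$. Constant scales and gates are available because $c$ has a constant coordinate. By (A.1), the first AdaLN with shift $U'c$ makes $h'$ contain the hidden units of $V_1$ up to $O(\varepsilon^2)$, uniformly in $x$.

Choose $W_1$ so that $W_1h'=\iota_\varepsilon(\emptyset,V_1+O(\varepsilon^2))$, placed on coordinates not used so far. The construction then works whether or not the two AdaLN layers share parameters. Since $\mathrm{Mish}(t)=\frac35t+O(t^2)$, a constant scale and zero shift on these coordinates make $h''$ contain $\frac35\varepsilon V_1+O(\varepsilon^2)$.

With unit gate, let $W_2$ write $\pm\frac53\sqrt{D/2}$ times this vector into zero coordinates of $h$. Up to the order of the coordinates, the residual sum is
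$$\iota_\varepsilon\big(x,(U(x,1),\,V_1+O(\varepsilon))\big).$$
By (A.1), the last normalization and $W_v$ return $V_1/\zeta(x)+O(\varepsilon)$. Since $\zeta\ge1$, this is uniformly close to $V$.

*Step 4: the flow.* We use the smoothed flow matching field of [17, 10]. Fix $\delta\in(0,1)$, put $s_t=1-(1-\delta)t$, and define
$$V^0(z,x,t)=\sum_l\varpi_l\Big(\xi_l-\frac{1-\delta}{s_t}(x-t\xi_l)\Big),\qquad\varpi_l\propto\pi_l(z)\,e^{-|x-t\xi_l|^2/(2s_t^2)},\quad\sum_l\varpi_l=1.$$
This field and its $x$-derivatives are continuous, and $|V^0|\le C(1+|x|)$ uniformly in $(z,t)$. The curve $\sum_l\pi_l(z)\mathcal N(t\xi_l,s_t^2I)$ solves the associated continuity equation. Hence the flow sends $\gamma$ to a law within $\delta\sqrt d$ of $\sum_l\pi_l(z)\delta_{\xi_l}$.

Let $V=\chi_RV^0$, where $0\le\chi_R\le1$ is a smooth cutoff equal to one on $B(0,R)$. The trajectories of both fields are bounded by $C'(1+|X_0|)$, with $C'$ independent of $R$. They coincide when this bound is less than $R$. The distance between the terminal laws therefore tends to zero as $R\to\infty$, uniformly in $z$.

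For fixed $R$, the field $V$ has a uniform Lipschitz constant $\ell$ in $x$. By Gronwall's inequality, the flows of $V$ and $v_\theta$ differ by at most $e^\ell\sup|V-v_\theta|$. Choose $\delta$, then $R$, then the accuracy in Step 3. Finally, $z\mapsto\sum_l\pi_l(z)\delta_{\xi_l}$ is uniformly $W_2$-continuous on $\mathcal Z$, so Steps 1 and 2 complete the proof. ∎

### A.2 Expressivity and minimax optimality

**Proof of Theorem 4.1(a).** Choose countably many $\psi_l\in C_c(\mathbb R^d)$ whose integrals separate continuous functions. Since $p>0$, the continuous moments $\int\psi_l\,a\,p\,dx$ separate the points of $K$. The set of pairs with $W_2(\mu_a,\mu_{a'})\ge\eta/3$ is compact. Hence there are a finite vector $z(a)$ of these moments and $r>0$ such that
$$|z(a)-z(a')|\le4r\quad\Longrightarrow\quad W_2(\mu_a,\mu_{a'})<\eta/3.$$
The family $K$ is bounded on the supports of the chosen $\psi_l$. After inserting a cutoff in the recorded coefficient values, we obtain a feature $g$ with $g(Y)=(\psi_l(x_0)a(x_0))_l$ for all $a\in K$. Thus $\Lambda_a(g)=z(a)$.

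Let $z(a_1),\dots,z(a_J)$ be an $r$-net of $z(K)$. Choose finitely supported $\tilde\mu_i$ within $\eta/3$ of $\mu_{a_i}$. Define the pooled rule $T(\Lambda)=\sum_i\pi_i(\Lambda(g))\tilde\mu_i$ with
$$\pi_i(z)\propto\big(r+\min_l|z-z(a_l)|-|z-z(a_i)|\big)_+.$$
If $|z-z(a)|\le r$ and $\pi_i(z)>0$, then $|z(a_i)-z(a)|\le4r$. By convexity, $|\hat\Lambda_m(g)-z(a)|\le r$ therefore implies $W_2(T(\hat\Lambda_m),\mu_a)\le2\eta/3$.

The functions $(\psi_la)_l$ with $a\in K$ form a totally bounded set in the uniform norm. Hoeffding's inequality on a finite $r/3$-net gives $\sup_a|\hat\Lambda_m(g)-z(a)|\le r$ outside an event of probability at most $Ce^{-cm}$. Apply Proposition 3.1 with accuracy $\eta/3$. ∎

**Proof of Theorem 4.1(b).** A network with $n$ probes is a rule, which gives the inequality $\ge$. For the converse, by Proposition 3.1 it is enough to construct pooled rules.

*Step 1: reduction to a prior.* Let $I=\{n,n+1,\dots,\infty\}$ be the one-point compactification, and put $\hat\Lambda_\infty=\Lambda_a$. For a pooled rule $T$, define
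$$\mathcal R(T;a,m)=\mathbb E\,W_2^2(T(\hat\Lambda_m),\mu_a).$$
The loss is a continuous function of $(\hat\Lambda_m(g),a)$, which ranges over a compact set. By (P), $\mathcal R$ is continuous in $a$ for each $m\in I$. Moreover, $\mathbb E|\hat\Lambda_m(g)-\Lambda_a(g)|^2\le\|g\|_\infty^2/m$, so $\mathcal R(T;a,m)\to\mathcal R(T;a,\infty)$ uniformly in $a$. Thus $\mathcal R(T;\cdot)$ is continuous on $K\times I$.

Fan's theorem [6] permits the exchange of infimum and maximum when the payoff is continuous and affine in a variable ranging over a compact convex set, and convex in the other variable. Since $\mathcal R$ is convex under mixtures of rules,
$$\inf_T\max_{K\times I}\mathcal R(T;\cdot)=\max_{\Pi\in\mathcal P(K\times I)}\inf_T\int\mathcal R(T;\cdot)\,d\Pi.\tag{A.2}$$

*Step 2: symmetrization.* Fix $\Pi$ and a rule $S$ with finite worst-case squared risk $R^2$. For a probability measure $\Lambda$ on $\mathcal Y$, let $\bar S(\Lambda)$ be the mixture of $S(Y_1,\dots,Y_n)$ under $\Lambda^{\otimes n}$ conditioned on the $Y_i$ being distinct. If that event is null, put $\bar S(\Lambda)=\delta_0$. This map is Borel.

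For finite $m\ge n$, the probes are almost surely distinct by (P). Hence $\bar S(\hat\Lambda_m)$ averages $S$ over all ordered $n$-tuples of distinct indices, and each such tuple has law $\Lambda_a^{\otimes n}$. For $m=\infty$, it is the mixture under $\Lambda_a^{\otimes n}$. Convexity gives
$$\mathbb E\,W_2^2(\bar S(\hat\Lambda_m),\mu_a)\le R^2\qquad\text{on }K\times I.$$

*Step 3: approximation under the prior.* Let $\hat\Lambda$ be the random measure obtained by first drawing $(a,m)\sim\Pi$. The second moment of $\bar S(\hat\Lambda)$ has finite expectation.

Let $Q_l$ be Borel nearest-point maps onto increasing finite subsets of $\mathbb R^d$ that contain $0$ and have dense union. Then $Q_lx\to x$ and $|Q_lx-x|\le|x|$. By dominated convergence,
$$\mathbb E\,W_2^2\big((Q_l)_\#\bar S(\hat\Lambda),\bar S(\hat\Lambda)\big)\to0.$$

Fix $l$. The weights of $(Q_l)_\#\bar S(\Lambda)$ are bounded Borel functions of $\Lambda$. The Borel $\sigma$-field of $\mathcal P(\mathcal Y)$ is generated by countably many maps $\Lambda\mapsto\Lambda(g_i)$ with $g_i\in C_c(\mathcal Y)$. By martingale convergence and the density of continuous functions in $L^1$, the weights are $L^1$ limits of continuous functions of finitely many $\hat\Lambda(g_i)$. We may project these functions onto the simplex.

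For two laws on a fixed finite set, $W_2^2$ is at most the squared diameter times the $\ell^1$ distance of their weights. It follows that $\inf_T\int\mathcal R\,d\Pi\le R^2$. Insert this in (A.2) and take the infimum over $S$. ∎

### A.3 Stability of invariant measures

**Proof of Lemma 5.1.** Write $\mathcal L=\mathcal L_a$, $\mu=\mu_a$, $\bar f=f-\mu(f)$ and $\|\cdot\|_r=\|\cdot\|_{L^r(\mu)}$.

*Step 1: mixing and moments.* The diffusion with coefficients $(b,A^{1/2})$ has locally Lipschitz coefficients and satisfies $\mathcal L|x|^2\le-2\lambda|x|^2+2M$. It is therefore nonexplosive. Let $P_t$ be its semigroup.

The parabolic Harnack inequality [15], applied to $P_tf$ for bounded continuous $f\ge0$, gives $P_1(x,\cdot)\ge c_RP_{1/2}(0,\cdot)$ for $|x|\le R$. The constant $c_R$ is uniform over the class.

We use Harris' theorem in the form of [11]. Suppose $PV\le\gamma_0V+K_0$ with $\gamma_0<1$. Suppose also that $P(x,\cdot)$ dominates a fixed positive multiple of a probability measure on $\{V\le R\}$, for some $R>2K_0/(1-\gamma_0)$. Then $P^n$ converges geometrically in the supremum norm weighted by $1+V$, with constants that depend only on these numbers. Taking $P=P_1$ and $V=|x|^2$, we obtain
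$$|P_tf(x)-\mu(f)|\le Ce^{-ct}\langle x\rangle^2\sup|f|.\tag{A.3}$$
Next, (2.1) and (5.1) give
$$\mathcal Le^{\vartheta|x|^2}\le\vartheta(2M-\lambda|x|^2)\,e^{\vartheta|x|^2}.$$
Itô's formula bounds $\mathbb E\,e^{\vartheta|X_t|^2}$ uniformly in $t$ when $X_0=0$. With (A.3) and monotone convergence, this proves $\int e^{\vartheta|x|^2}d\mu\le C$.

The operator $f\mapsto P_t\bar f$ has norm at most $2$ on every $L^r(\mu)$. By (A.3), its norm from $L^\infty$ to $L^1(\mu)$ is at most $Ce^{-ct}$. By Riesz–Thorin interpolation, its norm from $L^r$ to $L^{r_1}$ decays exponentially whenever $1<r_1<r<\infty$. Thus $\mathcal Gf=\int_0^\infty P_t\bar f\,dt$ satisfies
$$\|\mathcal Gf\|_{r_1}\le C_{r,r_1}\|\bar f\|_r.\tag{A.4}$$
For $f\in C_c^\infty$, the function $\mathcal Gf$ belongs to every $W^{2,r}_{\rm loc}$ and solves $-\mathcal L\mathcal Gf=\bar f$ [21, Theorem 1]. By (A.3), $|\mathcal Gf|\le C_f\langle x\rangle^2$.

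*Step 2: local estimates.* Let $Q=Q_x=B(x,\langle x\rangle^{-k})$, and let $C_x$ denote quantities bounded by a fixed polynomial in $\langle x\rangle$. After rescaling $Q$ to the unit ball, the coefficients on $4Q$ have uniform ellipticity and uniform bounds on all the derivatives that occur in (5.1). We can cover $\mathbb R^d$ by such balls, with polynomially many centers in each unit cube.

Since $A$ is Lipschitz and $b$ is locally bounded, $\mu$ has a continuous positive density $\rho\in W^{1,r}_{\rm loc}$ for every $r<\infty$, with the corresponding interior estimates [4, Sections 1.6–1.7]. It solves
$$\operatorname{div}\big(A\nabla\rho+(\operatorname{div}A-2b)\rho\big)=0.$$
When $j=2$, this equation also has a nondivergence form with bounded coefficients, so interior $W^{2,r}$ estimates apply [9, Theorems 8.8 and 9.11, Lemma 9.16]. Together with Harnack's inequality [9, Theorem 8.20], this gives, for each fixed $r<\infty$,
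$$\sup_{2Q}\rho\le C\inf_{2Q}\rho,\qquad\|\rho\|_{W^{j,r}(Q)}\le C_x\rho(x).\tag{A.5}$$
The exponential moment now yields
$$\rho(x)\le C_x\,\mu(Q)\le C_x\,e^{-\vartheta(|x|-1)_+^2}.\tag{A.6}$$
In particular, $\rho\le C$. Half of the mass lies in a fixed ball, so a chain of Harnack inequalities gives $\rho\ge c$ on $[0,1]^d$. Summing $\int_Q|\nabla\rho|^6\rho^{-5}\le C_x\rho(x)$ over the cover gives $\|\nabla\log\rho\|_6\le C$.

We also have the interior estimate
$$\|u\|_{H^3(Q)}\le C_x\big(\|\mathcal Lu\|_{H^1(2Q)}+\|u\|_{L^{5/4}(2Q)}\big).\tag{A.7}$$
Indeed, finitely many applications of the interior $W^{2,r}$ estimate and Sobolev embedding raise the exponent from $5/4$ to $2$. The coefficients are Lipschitz, so the same estimate then applies to the differentiated equation [9, Theorems 9.11 and 9.19].

Schauder estimates on the balls $Q_x$ show that $\mathcal Gf\in C^2$ for $f\in C_c^\infty$, with uniform polynomial bounds on its derivatives up to order two. For every $v\in C^2$ with such bounds, a cutoff argument gives $\int\mathcal Lv\,d\mu=0$.

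*Step 3: a Poincaré inequality with loss of integrability.* We claim that
$$\|\bar\varphi\|_{4/3}\le C\|\nabla\varphi\|_2.\tag{A.8}$$
Let $f\in C_c^\infty$ and $U=\mathcal Gf$. By (A.4), $\|U\|_3\le C\|f\|_4$. From $\int\mathcal L(U^2)\,d\mu=0$ we get
$$\nu\|\nabla U\|_2^2\le2\int U\bar f\,d\mu\le C\|f\|_4^2.$$
Using $\int\mathcal L(\varphi U)\,d\mu=0$ and integrating by parts once, we find
$$\begin{aligned}\int\bar\varphi f\,d\mu&=-\int\varphi\,\mathcal LU\,d\mu=\int\big(U\mathcal L\varphi+A\nabla\varphi\cdot\nabla U\big)\,d\mu\\&=\int\nabla\varphi\cdot\Big[\tfrac12A\nabla U+U\big(b-\tfrac12\operatorname{div}A-\tfrac12A\nabla\log\rho\big)\Big]d\mu.\end{aligned}$$
The factor multiplying $U$ is bounded in $L^6(\mu)$. The square bracket therefore has $L^2(\mu)$ norm at most $C\|f\|_4$, and duality proves (A.8).

*Step 4: summation.* Normalize $\|\nabla\varphi\|_2=1$ and let $u=\mathcal G\varphi$. By (A.4) and (A.8), $\|u\|_{5/4}+\|\bar\varphi\|_{5/4}\le C$. Harnack's inequality converts these into unweighted local bounds:
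$$\|u\|_{L^{5/4}(2Q)}+\|\bar\varphi\|_{L^{5/4}(2Q)}\le C\rho(x)^{-4/5},\qquad\|\nabla\varphi\|_{L^2(2Q)}\le C\rho(x)^{-1/2}.$$
Since $\rho\le C$, the Poincaré inequality on $2Q$ gives $\|\bar\varphi\|_{H^1(2Q)}\le C_x\rho(x)^{-4/5}$. By (A.7), $\|u\|_{H^3(Q)}$ obeys the same bound.

For $r>\max(d,2)$ and $i\in\{1,2\}$, Sobolev embedding shows that multiplication is bounded from $W^{i,r}(Q)\times H^i(Q)$ to $H^i(Q)$, with norm at most $C_x$. Hence (A.5) gives
$$\|w^{-1}\rho\nabla u\|_{H^j(Q)}+\|w^{-1}\rho D^2u\|_{H^1(Q)}\le C_x\,e^{\vartheta(|x|+1)^2/8}\rho(x)^{1/5}.$$
By (A.6) and $\frac15>\frac18$, the right side has Gaussian decay. Summing over the cover proves (5.2). ∎

**Proof of Theorem 5.1.** Put $(b_t,A_t)=(1-t)(b,A)+t(b',A')$ for $t\in[0,1]$. Conditions (2.1) and (5.1) are convex in $(b,A)$, so Lemma 5.1 applies uniformly in $t$. Denote the generators and invariant laws by $\mathcal L_t$ and $\mu_t=\rho_t\,dx$.

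Fix $\varphi\in C_c^\infty$, and let $u_t$ be the solution given by the lemma. Since $\int\mathcal L_{t'}u_t\,d\mu_{t'}=0$,
$$\mu_{t'}(\varphi)-\mu_t(\varphi)=-\int\mathcal L_tu_t\,d\mu_{t'}=(t'-t)\int\Big[(b'-b)\cdot\nabla u_t+\tfrac12(A'-A):D^2u_t\Big]d\mu_{t'}.$$
The integrand is continuous and has a uniform polynomial bound. Thus $t\mapsto\mu_t(\varphi)$ is Lipschitz. With the uniform exponential moment, it follows that $\mu_t$ is continuous in $t$ against all continuous functions of polynomial growth. Dividing by $t'-t$, letting $t'\to t$ and using (5.2), we obtain
$$\Big|\frac d{dt}\mu_t(\varphi)\Big|\le C\Delta_0\|\nabla\varphi\|_{L^2(\mu_t)},\qquad\Delta_0=\|w(b-b')\|_{H^{-j}}+\|w(A-A')\|_{H^{-1}}.$$

Let $\phi(t,x)$ be a finite sum of products of test functions on $(0,1)$ and on $\mathbb R^d$. The last bound gives
$$\Big|\iint\partial_t\phi\,d\mu_t\,dt\Big|\le C\Delta_0\|\nabla\phi\|_{L^2(\mu_t\,dt)}.$$
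By the Riesz representation theorem, there is a field $v$ with $\|v\|_{L^2(\mu_t\,dt)}\le C\Delta_0$ and $\partial_t\mu_t+\operatorname{div}(v\mu_t)=0$. A weakly continuous curve in $\mathcal P_2$ that solves this equation satisfies $W_2(\mu_0,\mu_1)\le\int_0^1\|v_t\|_{L^2(\mu_t)}dt$ [2, Theorem 8.3.1]. This proves the theorem. ∎

### A.4 Upper and lower rates

Polar coordinates show that, for $n\ge2$,
$$\varepsilon_n(s,j)^2\asymp n^{-1-2s/d}\int_{|\xi|\le n^{1/d}}\langle\xi\rangle^{-2j}d\xi\ \gtrsim\ n^{-2(s+j)/d}.\tag{A.9}$$
The minimizers below are taken over compact metric spaces. The objectives are continuous in the argument and Borel in the data, so the measurable maximum theorem provides Borel selections.

**Proof of Proposition 5.1.** Split the points into two groups of size $n'=\lfloor n/2\rfloor$, and put $h=n^{-1/d}$.

*Step 1: a first approximation.* Let $\tilde f\in\mathcal F$ minimize the largest discrepancy with the observations in the first group. Then $e=f-\tilde f$ vanishes at these points.

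Choose finitely many points of the open unit ball that determine the polynomials of degree less than $s$. By continuity of the evaluation matrix, there are small balls $D_l\subset B(0,1)$ around them such that $|P(0)|\le C\max_l|P(z_l)|$ for all such polynomials $P$ and all $z_l\in D_l$.

Suppose $r\le1$ and each ball $x+rD_l$ contains a point of the first group. Applying this inequality to the Taylor polynomial of $z\mapsto e(x+rz)$ gives $|e(x)|\le C\langle x\rangle^kr^s$. For $r\ge1$, this bound always holds. With $p_*(x)=\inf_{B(x,1)}p\ge c\,e^{-2\vartheta_0|x|^2}$, a union bound gives
$$\mathbb P\big(|e(x)|>C\langle x\rangle^kr^s\big)\le Ce^{-cnp_*(x)r^d}\qquad(r>0).$$
Integrating in $r$ yields
$$\mathbb E\,e(x)^2\le Ch^{2s}\langle x\rangle^{2k}e^{4s\vartheta_0|x|^2/d}.$$
If $\vartheta_0$ is small enough in terms of $w$, $s$ and $d$, it follows that
$$\mathbb E\int w^2e^2(1+p^{-1})\,dx\le Ch^{2s}.\tag{A.10}$$

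*Step 2: a Monte Carlo correction.* Define a real function $F_1$ by its Fourier transform
$$\mathbf 1_{\{|\xi|\le1/h\}}\,\frac1{n'}\sum_i\frac{w(x_i)e(x_i)}{p(x_i)}\,e^{-\mathrm i\xi\cdot x_i},$$
where the sum runs over the second group. Conditionally on the first group, this is unbiased for the Fourier transform of $we$ on $\{|\xi|\le1/h\}$. Its variance is at most $\frac1{n'}\int w^2e^2/p$. By Plancherel's theorem, the remaining frequencies contribute at most $Ch^{2j}\|we\|_{L^2}^2$ to the squared $H^{-j}$ error.

For $\hat F=w\tilde f+F_1$, (A.10) therefore gives
$$\mathbb E\|\hat F-wf\|_{H^{-j}}^2\le Ch^{2s}\Big(h^{2j}+\frac1n\int_{|\xi|\le1/h}\langle\xi\rangle^{-2j}d\xi\Big).$$
The claim follows from (A.9). ∎

**Proof of Proposition 5.2.**

*Step 1: the perturbations.* Divide $[0,1]^d$ into cubes of side $h=\lceil(2n)^{1/d}\rceil^{-1}$, with lower corners $t_i$. Fix a nonzero $\psi\ge0$ in $C_c^\infty((0,1)^d)$. For signs $\omega=(\omega_i)$, put
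$$\psi_i(x)=\psi\big((x-t_i)/h\big),\qquad g_\omega=c_1h^s\sum_i\omega_i\psi_i.$$
Then $\|g_\omega\|_{C^s}\le Cc_1$. We treat two cases together:

- $j=1$, $s=\alpha$, $a_\omega=(-x,\ \sqrt{1+g_\omega}\,\sigma_*)$ and $\mathcal D=\Delta$;
- $j=2$, $s=\beta$, $a_\omega=(-x+g_\omega\mathbf e_1,\ \sigma_*)$ and $\mathcal D=\partial_1$.

For a small fixed $c_1$, these pairs lie in $K_{\alpha,\beta}$ and $K_\beta^*$, respectively. In both cases the generator is $\mathcal L_\omega=\Delta-x\cdot\nabla+g_\omega\mathcal D$. By Lemma 5.1, the invariant densities $\rho_\omega$ are uniformly bounded above on $\mathbb R^d$ and below on $[0,1]^d$.

*Step 2: an inverse estimate.* We use Loeper's inequality [18]. If $\mu,\mu'\in\mathcal P_2$ have densities bounded by $C_0$, then
$$\Big|\int f\,d(\mu-\mu')\Big|\le C_0^{1/2}\|\nabla f\|_{L^2(dx)}W_2(\mu,\mu')\qquad(f\in C_c^\infty).$$
Fix a smooth cutoff $\chi$ equal to one near $[0,1]^d$. For $\varphi\in C_c^\infty$, stationarity of the two laws gives
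$$\int(g_\omega-g_{\omega'})\,\mathcal D\varphi\,\rho_\omega\,dx=\int\mathcal L_{\omega'}(\chi\varphi)\,d(\mu_{\omega'}-\mu_\omega).$$
Since $s\ge1$, the functions $g_{\omega'}$ are uniformly Lipschitz. Hence $\|\nabla\mathcal L_{\omega'}(\chi\varphi)\|_{L^2}\le C\|\varphi\|_{H^3}$. With $v_i=c_1h^s\mathcal D(\psi_i\rho_\omega)$, we conclude that
$$\Big\|\sum_i(\omega_i-\omega_i')v_i\Big\|_{H^{-3}}\le CW_2(\mu_\omega,\mu_{\omega'}).\tag{A.11}$$
The vectors $v_i$ depend on $\omega$ but not on $\omega'$.

The function $\psi_i\rho_\omega$ is nonnegative, has integral at least $ch^d$, and is supported within distance $\sqrt d\,h$ of $t_i$. Since $\cos1>\frac12$, its Fourier transform has modulus at least $ch^d$ for $|\xi|\le1/(\sqrt d\,h)$. Using rotational symmetry of the integral when $\mathcal D=\partial_1$, we get
$$\|v_i\|_{H^{-3}}^2\ge ch^{2s+2d}\int_{|\xi|\le1/(\sqrt dh)}|\xi|^{6-2j}\langle\xi\rangle^{-6}d\xi\ge c\,n^{-1}\varepsilon_n(s,j)^2.\tag{A.12}$$

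*Step 3: resampling the unseen cubes.* Draw $\omega$ uniformly and condition on the internal randomness of the algorithm. At each query, reveal the sign of the cube that contains the queried point, if there is one. This determines the answer to the query.

The set $U$ of unvisited cubes has at least $n$ elements. Given the transcript, the signs in $U$ are independent and uniform. Let $\omega'$ agree with $\omega$ outside $U$ and have fresh independent signs in $U$. Then $\omega'$ is uniform, and the algorithm returns the same $\hat\mu$ on $\omega$ and $\omega'$. The triangle inequality gives
$$2\,\mathbb E\,W_2(\hat\mu,\mu_\omega)\ge\mathbb E\,W_2(\mu_\omega,\mu_{\omega'}).$$

Condition also on $\omega$, and put $\Xi=\sum_{i\in U}\omega_i'v_i\in H^{-3}$. By symmetry, $\mathbb E\|v-\Xi\|\ge\mathbb E\|\Xi\|$ for every fixed $v$. Expansion gives $\mathbb E\|\Xi\|^4\le3(\mathbb E\|\Xi\|^2)^2$. Hölder's inequality and (A.12) then yield
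$$\mathbb E\|\Xi\|\ge3^{-1/2}\Big(\sum_{i\in U}\|v_i\|^2\Big)^{1/2}\ge c\,\varepsilon_n(s,j).$$
By (A.11), the error averaged over $\omega$ and over the internal randomness is at least $c\,\varepsilon_n(s,j)$. The worst-case expected error is no smaller. ∎

**Proof of Theorem 5.2.** Take $j=2$ if $\alpha\ge2$ or $K=K_\beta^*$, and $j=1$ otherwise. All elements of $K$ are $j$-regular with a common $B_1$, and the entries of $A$ are uniformly bounded in $C^\alpha$.

Apply Proposition 5.1 componentwise, using the initial points of the probes. This gives estimators $\hat F_b$ of $wb$ in $H^{-j}$ and $\hat F_A$ of $wA$ in $H^{-1}$. For $K^*_\beta$, take $\hat F_A=2wI$. Let $\hat a\in K$ minimize
$$a'\mapsto\|wb'-\hat F_b\|_{H^{-j}}+\|wA'-\hat F_A\|_{H^{-1}},$$
which is continuous by dominated convergence. Theorem 5.1 and the triangle inequality give
$$W_2(\mu_{\hat a},\mu_a)\le2C\big(\|wb-\hat F_b\|_{H^{-j}}+\|wA-\hat F_A\|_{H^{-1}}\big).$$
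Hence $R_n(K)\le C(\varepsilon_n(\beta,j)+\varepsilon_n(\alpha,1))$, and the second term is absent for $K_\beta^*$. If $j=1$, then $\alpha\le\beta$, so the first term is at most the second. In every case $R_n(K)\le C\varepsilon_n$, and Theorem 4.1(b) supplies $\theta_n$.

The lower bound follows from Proposition 5.2, because $K_\beta^*\subset K_{\alpha,\beta}$ and $\varepsilon_{n(L+1)}\asymp\varepsilon_n$. ∎

**Proof of Corollary 5.1.** The interaction is bounded and Lipschitz, so the family lies in $\mathcal A$ and is $2$-regular for suitable parameters. Setting $x_2=\dots=x_N$ shows that $b$ determines $F$. The map $F\mapsto a$ is thus a continuous injection on a compact set, and hence a homeomorphism onto its image. It follows that the pair probes satisfy (P).

For a fixed pair $(i,l)$, use the variable $y=x_i-x_l$ together with orthonormal coordinates $y'$ on the subspace $\{x_i=x_l\}$. The weight factors as $w=w_0(y)\,e^{-\vartheta|y'|^2/8}$, where $w_0(y)=e^{-\vartheta|y|^2/16}$. Since $\langle(\xi,\xi')\rangle\ge\langle\xi\rangle$, Plancherel's theorem gives
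$$\|w\,(F-F')(x_i-x_l)\|_{H^{-2}(\mathbb R^{Nd_0})}\le C_N\|w_0(F-F')\|_{H^{-2}(\mathbb R^{d_0})}.$$
By Theorem 5.1, the right side also bounds $W_2(\mu_a,\mu_{a'})$, with a larger $C_N$. Apply Proposition 5.1 in dimension $d_0$, project onto the class of forces as in the preceding proof, and use Theorem 4.1(b). ∎
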